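# Conditional Local Independence Testing for Itô Processes without Filtering: A Trace Inequality and the Exact Detection Boundary for Delayed Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Available tests of conditional local independence for Itô processes need an accurate estimate of an optimal filter. We ask what can be tested if one knows only that the coordinates are driven by independent Brownian motions and that the drift is square integrable. We prove that local independence of $X_\beta$ from $X_\alpha$, given any set of processes, forces the lagged cross-moments of their increments to extend to a trace-class kernel. Its trace norm is at most half the energy of the drift. For linear systems with memory and a nonatomic initial value, a link can be detected under every energy bound if and only if no trace-class extension exists. This holds for delayed links and fails for Ornstein–Uhlenbeck links.

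We then construct a test that uses only $X_\alpha$ and $X_\beta$, estimates no nuisance function, and applies to a single trajectory without stationarity or mixing. It is consistent against smooth nonlinear links with an unknown positive delay and a non-vanishing mean gain. For $N$ paths on $[0,T]$, sampled at interval $\delta$, whose energy per unit time is asymptotically at most $\Lambda$, the smallest detectable gain of such a link is
$$(1+o(1))\,\frac{\pi\Lambda}{\log\min(NT,1/\delta)}.$$
No test improves the constant, even if it observes the conditioning processes.

## 1 Introduction

Conditional local independence expresses the absence of a direct influence in continuous time (Florens and Fougère, 1996; Didelez, 2008). The hypothesis $\alpha\not\to\beta\mid C$ says that the past of $X_\alpha$ does not improve the prediction of the drift of $X_\beta$ made from the past of $X_C$. Graphical theories for stochastic differential equations turn such statements into causal conclusions (Mogensen, Malinsky and Hansen, 2018; Boeken and Mooij, 2026). To use them on data one needs a test.

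Christgau, Petersen and Hansen (2023) introduced the Local Covariance Measure for counting processes, and Liu, Sun and Wang (2025) carried it over to Itô processes. The latter test is valid when two optimal filters are estimated fast enough, which the authors verify for Ornstein–Uhlenbeck (OU) processes. It needs independent replicates, an observed conditioning set, and a sampling interval that shrinks with the sample size. General diffusions and single trajectories are left open there. In discrete time, Shi and Shah (2026) treat a single trajectory under weak dependence, again with rate conditions on nuisance regressions.

Such conditions may seem unavoidable. A test of conditional independence that is valid for all continuous distributions has no power against any alternative (Shah and Peters, 2020). Even pointwise validity is incompatible with consistency against all alternatives (Sutherland, 2026).

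In this paper, we show that local independence behaves differently. Under the null hypothesis we assume only independent Brownian noises and a drift of finite energy. The drift may be path dependent, discontinuous and non-stationary. The set $C$ may be unknown and unobserved, and may contain confounders, mediators and feedback loops. We obtain four results.

1. The null hypothesis implies a sharp trace-norm inequality for the pair $(X_\alpha,X_\beta)$ alone (Thm. 2.3).
2. For linear systems with a nonatomic initial value, the trace-class condition decides exactly which links can be detected under every energy bound (Thm. 2.5). OU links cannot, so an assumption beyond moment bounds is necessary in the setting of Liu, Sun and Wang.
3. A discrete Hilbert transform of the increments gives a test that is valid for replicates and for a single trajectory. It is consistent against smooth delayed links with non-vanishing mean gain (Thm. 4.1).
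4. For these links, the test attains the minimax detection boundary with its exact constant (Thm. 4.3).

Several ingredients have precedents. For smooth dynamical equations, Zhang, Chen, Mi and Hu (2019) observed that a delayed link leaves a discontinuity in a derivative of the cross-correlation function, and used it to reconstruct networks. Tyloo, Delabays and Jacquod (2020) also recover direct links from partial measurements. Hoffmann, Rosenbaum and Yoshida (2013) scan lagged products of increments to find a lead–lag relation. What we add is the proof that no indirect mechanism of finite energy, however irregular, can imitate the discontinuity, together with the exact cost of imitating it approximately.

Our key lemma uses the entropy method of Föllmer (1985), in the variational form of Léonard (2012). Ankirchner, Dereich and Imkeller (2006) relate entropy to drifts in enlarged filtrations. The failure of triangular truncation to preserve the trace class is classical (Gohberg and Krein, 1970). Our lower bounds hide a confounder inside a conditioning variable, an idea of Shah and Peters.

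Sec. 2 presents the trace inequality and the dichotomy for linear systems. Sec. 3 defines and analyses the statistic. Sec. 4 gives the error control and the detection boundary, and Sec. 5 concludes. All proofs are in Appx. A–C.

## 2 A trace inequality for Itô processes

In this section, we set up the model and derive the restriction that local independence places on two coordinates.

We consider a $d$-dimensional Itô process
$$dX(t)=\lambda(t)\,dt+dW(t),\qquad 0\le t\le T,\qquad \mathbb E\int_0^T|\lambda(t)|^2dt<\infty. \tag{1}$$
Here $W$ is a standard Brownian motion in some filtration, and $\lambda$ is progressively measurable in that filtration. We write $\mathcal F^A_t$ for the augmented filtration of $X_A$. It may also include a history of $X_A$ before time $0$, which changes nothing below.

Fix $\alpha\notin C$ and $\beta\in C$. We discard all coordinates outside $\alpha\cup C$, since the remaining ones still satisfy (1). Let $\mathcal G_t=\mathcal F_t^{\alpha\cup C}$ and define the optional projections
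$$\mu_t=\mathbb E\{\lambda_\beta(t)\mid\mathcal F^C_t\},\qquad \boldsymbol\mu_t=\mathbb E\{\lambda_\beta(t)\mid\mathcal G_t\}.$$
The innovation $M_t=X_\beta(t)-X_\beta(0)-\int_0^t\boldsymbol\mu_s\,ds$ is a $\mathcal G$-Brownian motion.

**Definition 2.1.** The null hypothesis $\mathbb H_0:\alpha\not\to\beta\mid C$ holds if $\mu=\boldsymbol\mu$ almost everywhere.

A constant diagonal diffusion matrix reduces to (1) by scaling. So does a known constant invertible one, provided $X_C$ is observed. To see this, subtract from $X_\alpha$ the linear combination of $X_C$ that decorrelates the noises, and whiten $X_C$ by a map that only rescales $X_\beta$. Neither filtration changes.

We observe $N\ge1$ independent paths and let $\mathcal T=NT$ be the total observation time. For processes, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,T]$. **Squared norms, inner products and time integrals over the observation period are summed over the $N$ paths.** The *energy rate* and its mean are
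$$\mathcal E=\|\lambda\|^2/\mathcal T,\qquad e=\mathbb E\,\mathcal E .$$

### 2.1 Local independence and the energy of the drift

Suppose an observer sees $X_C$ ahead of time. The next lemma says that $X_\alpha$ is still an Itô process for this observer, and bounds its new drift by the original energy.

**Lemma 2.2.** *Assume (1). Let $\sigma\ge0$ and $\mathcal H_s=\mathcal F^\alpha_s\vee\mathcal F^C_{(s+\sigma)\wedge T}$. There is an $\mathcal H$-predictable process $u$ with $\mathbb E\|u\|^2\le\mathbb E\|\lambda\|^2$ such that*
$$B_s=X_\alpha(s)-X_\alpha(0)-\int_0^su_q\,dq$$
*is an $\mathcal H$-Brownian motion. Moreover, let $g$ be square integrable and adapted to $\mathcal F^\alpha_{(t-\sigma)\vee0}\vee\mathcal F^C_t$, and put*
$$D=\|u\|^2+\|\boldsymbol\mu\|^2-\|\boldsymbol\mu-g\|^2-\|\lambda\|^2 .$$
*Then $\mathbb ED\le0$ and $\mathbb ED_+\le2+4(\mathbb E\|\lambda\|^2)^{1/2}+2(\mathbb E\|g\|^2)^{1/2}$.*

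The bound on $D_+$ is of smaller order than the energy. This will replace mixing conditions when $N=1$.

Under $\mathbb H_0$ and with $\sigma=T$, the observer knows the whole drift $\mu$ at time $0$, so $B$ is independent of it. This gives the main inequality. We identify an integral operator with its kernel, and write $\|K\|_1$ for the sum of its singular values. We write $\Delta_IX$ for the increment of $X$ over an interval $I$.

**Theorem 2.3.** *Assume (1) and $\mathbb H_0$. There is a trace-class kernel $K$ on $[0,T]^2$ with*
$$\|K\|_1\le eT/2$$
*such that, whenever the interval $I$ precedes the interval $I'$,*
$$\mathbb E(\Delta_IX_\alpha\,\Delta_{I'}X_\beta)=\int_{I'}\int_IK(t,s)\,ds\,dt. \tag{2}$$
*Conversely, every trace-class kernel $K$ satisfies (2) for some system obeying $\mathbb H_0$ with $eT/2=\|K\|_1$.*

The left side of (2) does not involve $C$. If it has no trace-class extension, then $\alpha\not\to\beta\mid C$ is false for every $C$, in every system of the form (1) that contains the pair.

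### 2.2 Testable links in linear systems

We next show that nothing else can be tested in linear systems, if the energy bound may be arbitrarily large. Let $C$ consist of all coordinates except $\alpha$, and let
$$\lambda(t)=b(t,X(0))+\int_0^t\Phi(t,s)\,dX(s). \tag{3}$$
Here $\Phi$ is a deterministic square-integrable matrix kernel supported on $\{s<t\}$, and $b$ has finite expected energy.

**Definition 2.4.** The link $\alpha\to\beta$ in (3) is *removable* if $\Phi_{\beta\alpha}$ agrees almost everywhere on $\{s<t\}$ with a trace-class kernel.

Let $\mathcal N(\Lambda)$ be the class of systems (1) that satisfy $\mathbb H_0$ and $e\le\Lambda$.

**Theorem 2.5.** *Fix $T$, a level $\eta\in(0,1)$, and a system (3) in which $X_\beta(0)$ has no atoms.*

*(i) If the link is removable, there is $\Lambda<\infty$ with the following property. For every $N$, any test of level $\eta$ on $\mathcal N(\Lambda)$ has power at most $\eta$ against this system, even if it observes all coordinates continuously.*

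*(ii) If the link is not removable, then for every $\Lambda$ there are tests of level $\eta$ on $\mathcal N(\Lambda)$ whose power against this system tends to one as $N\to\infty$. They use finitely many increments of $X_\alpha$ and $X_\beta$ per path.*

Three examples illustrate the dichotomy.

- An OU link has a constant kernel. It extends to a kernel of rank one and is removable.
- A link with delay $\tau\in(0,T)$ has the kernel $\mathbf 1\{s<t-\tau\}$. On a small square $[\tau,\tau+c]\times[0,c]$ inside $\{s<t\}$, this is the integration operator. Its singular values $c/\{\pi(k-\frac12)\}$ are not summable, so the link is not removable.
- The kernel $(t-s)^{-\kappa}$ with $0<\kappa<\frac12$ is not removable. Its pairing with the one-step shift on step functions of mesh $h$, an operator of norm one, grows like $h^{-\kappa}$.

## 3 The test statistic and its analysis

In this section, we turn Thm. 2.3 into a statistic and study it under the null hypothesis and under nonlinear delayed links.

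The paths are sampled at interval $\delta$. Choose a multiple $h$ of $\delta$ and an integer $J\ge2$. Let $I_k=((k-1)h,kh]$ and $\Delta_k=\Delta_{I_k}$. Define
$$a_j=\frac{1-j/J}{\pi j}\quad(1\le j<J),\qquad c_J=\sum_{j<J}a_j=\frac{\log J}{\pi}+O(1).$$
For a weight function $w:\mathbb R\to[-1,1]$ and a lag $\ell\ge2J$, put
$$G_k=\frac{w\{X_\alpha((k-5J)h)\}}{h}\sum_{j<J}a_j\,(\Delta_{k-2j}X_\alpha-\Delta_{k+2j}X_\alpha),$$
$$\hat\gamma(\ell,w)=\frac1{\mathcal T}\sum_{\text{paths}}\ \sum_{k=5J}^{\lfloor T/h\rfloor-\ell}G_k\,\Delta_{k+\ell}X_\beta .$$
This has the form of a Local Covariance Measure. A Hilbert transform of the increments takes the place of the residual process, and no drift is subtracted from $X_\beta$.

Given a finite set $\mathcal W$ of weights that contains $w\equiv1$, our statistic is
$$\hat S=\max\{|\hat\gamma(\ell,w)|:\ 2J\le\ell\le T/h,\ w\in\mathcal W\}.$$
Empty sums and maxima are zero.

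**Theorem 3.1.** *Assume (1) and $\mathbb H_0$, and let $p\ge1$ bound the number of pairs $(\ell,w)$. For all $N,T,h$ and $J$,*
$$\mathbb E\Big(\hat S-\frac{\mathcal E}2\Big)_+\le2\sqrt{\frac{\log2p}{\mathcal Th}}+8\sqrt{\frac{e\log2p}{\mathcal T}}+\frac1{\mathcal T}. \tag{4}$$

There is no discretization error in (4). The bound remains useful when $\delta$ is fixed and $\mathcal T\to\infty$.

We now describe the alternatives. Fix a constant $L\ge1$, which the test will not use.

**Definition 3.2 (Delayed link).** The system has a *delayed link* with delay $\tau\in[1/L,T)$ if $e\le L$ and
$$\boldsymbol\mu_t=f(Y_{t-\tau},\zeta_t),\qquad \tau\le t\le T,$$
where:

1. $dY=dX_\alpha+\psi\,dt$ and $Y_0=X_\alpha(0)$, with $\psi$ adapted to $\mathcal F^\alpha$ and $\mathbb E\|\psi\|^2\le L\mathcal T$;
2. $\zeta$ is a measurable process with values in any measurable space, adapted to $\mathcal F^C_t\vee\mathcal F^\alpha_{(t-\tau-1/L)\vee0}$;
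3. $f$ is measurable, and is twice differentiable in its first argument with $|f'|,|f''|\le L$.

The *mean gain* with weight $w$ is the empirical average
$$\Gamma_w=\frac1{\mathcal T}\int_\tau^Tw\{X_\alpha(t-\tau)\}\,f'(Y_{t-\tau},\zeta_t)\,dt .$$

Taking $\psi=0$ covers stochastic delay equations in which $X_\alpha$ enters at finitely many positive delays, with $\tau$ the shortest one. Smoothness is required in that one argument only. The dependence on time and on $X_C$ is arbitrary, and so are the drifts of all other coordinates.

**Theorem 3.3.** *Assume a delayed link. Let $w$ be $L$-Lipschitz, let $\ell=\lfloor\tau/h\rfloor$, and suppose $r:=Jh\le1/(4L)$. Then*
$$\mathbb E\Big(\big|\hat\gamma(\ell,w)-c_J\Gamma_w\big|-\frac{\mathcal E}2\Big)_+\le C_L\Big\{(\mathcal Th)^{-1/2}+(r^{1/2}+\mathcal T^{-1/2})\log 2J\Big\},$$
*where $C_L$ depends only on $L$.*

The direct link contributes about equally at each of roughly $\log J$ time scales. All indirect effects together contribute at most $\mathcal E/2$, however many scales are used.

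## 4 Conditional local independence testing

In this section, we derive the tests and prove their optimality. We let $(N,T,\delta)$ vary in any way such that
$$n:=\min(\mathcal T,1/\delta)\to\infty .$$
This includes $N=1$. The system may change along the sequence. Unless stated otherwise, $h$ is the smallest multiple of $\delta$ with $h\ge(\log\mathcal T)^2/\mathcal T$, and
$$J=2+\Big\lfloor\frac1{h\log^4(1/h)}\Big\rfloor,\qquad|\mathcal W|\le\mathcal T. \tag{5}$$

### 4.1 Type I and type II error control

**Theorem 4.1.** *Consider the test that rejects when $\hat S>\sqrt{\log n}$.*

*(i) Along any sequence of systems that satisfy (1) and $\mathbb H_0$ with $e$ bounded, the rejection probability tends to zero.*

*(ii) Along any sequence of delayed links with fixed $L$, the rejection probability tends to one, provided $|\Gamma_w|\sqrt{\log n}\to\infty$ in probability for some $L$-Lipschitz $w\in\mathcal W$.*

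The test does not need to know $C$, the delay or the energy. Suppose each edge between observed coordinates is a delayed link whose gain satisfies (ii). Then testing all ordered pairs recovers exactly these edges of the full system's local independence graph, with their directions. Paths through hidden coordinates produce no false edges.

The weights guard against cancellation. Consider a fixed system with $T$ fixed and an additive link $\boldsymbol\mu_t=f\{X_\alpha(t-\tau)\}+\zeta_t$. Let $\mathcal W$ increase to $\{\cos qx,\sin qx:q\in\mathbb Q\}$. By the law of large numbers and uniqueness of Fourier transforms, (ii) applies unless $f'\{X_\alpha(t-\tau)\}$ vanishes almost everywhere.

For a prespecified delay and dense sampling, we also obtain $p$-values.

**Proposition 4.2.** *Fix a system (1), $T$, and $\tau\in(0,T)$. Let $N\to\infty$, and suppose the sampling allows a choice of $h$ with $Nh$ bounded away from $0$ and $\infty$. Take $J$ as in (5), $\ell=\lfloor\tau/h\rfloor$ and $w\equiv1$. Put*
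$$Z=\mathcal T\,\hat\gamma(\ell,1)\Big/\Big(h\sum_{\rm paths}\sum_kG_k^2\Big)^{1/2},$$
*with $k$ ranging as in $\hat\gamma$. Under $\mathbb H_0$, $Z$ converges in distribution to a standard normal variable. Under a link with delay $\tau$ and $\mathbb E\Gamma_1\ne0$, $|Z|\to\infty$ in probability.*

### 4.2 The exact detection boundary

Fix $\Lambda>0$. Call a sequence of systems *admissible* if $\mathbb E(\mathcal E-\Lambda)_+\to0$. This holds if $|\lambda|^2\le\Lambda$. If $e\le\Lambda$, it also holds for replicates of a fixed system and for a stationary ergodic drift.

**Theorem 4.3.** *Fix $L\ge2\Lambda+2$ and $\varepsilon\in(0,1)$, and let*
$$\gamma^*=\frac{\pi\Lambda}{\log\min(NT,1/\delta)}.$$

*(i) Reject when $\hat S>(1+\varepsilon)\Lambda/2$. The type I error tends to zero along every admissible null sequence. The type II error tends to zero along every admissible sequence of delayed links with $P\{|\Gamma_1|\ge(1+\varepsilon)\gamma^*\}\to1$.*

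*(ii) Fix $\tau\ge1/L$ and suppose $T\ge2\tau$. Take any sequence of tests, which may know $C$, $\Lambda$ and $\tau$ and may use the samples of all coordinates. There exist an admissible null sequence and an admissible sequence of links with delay $\tau$ and $\Gamma_1=(1-\varepsilon)\gamma^*$, along which the sum of the two error probabilities has limit inferior at least one.*

Thus, under an energy bound alone, neither observing the conditioning processes nor knowing the delay improves the boundary to first order.

## 5 Conclusion

For Itô processes with independent noises and finite energy, conditional local independence has a testable consequence that involves only two coordinates. It determines which linear links can be detected under every energy bound. It also yields a test that works on a single non-stationary trajectory and attains the exact detection boundary for delayed links.

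The boundary is logarithmic, and OU links cannot be detected under every energy bound. Thms. 4.3 and 2.5 show that both limitations belong to the problem. Methods based on filtering therefore remain preferable when their model is correct. We have not treated measurement noise, state-dependent diffusion coefficients, or noise shared between $X_\alpha$ and a hidden coordinate.

# Appendix

## A Proof of Section 2

### A.1 Proof of Lem. 2.2

First let $N=1$. Call a process *simple* if it is a bounded predictable step process whose coefficients are Borel functions of the relevant path segments. Simple processes are dense in $L^2(dt\otimes P)$ among the measurable adapted ones.

Let $\varphi$ be simple for $\mathcal H$, and let $g$ be simple for $\mathcal F^\alpha_{(t-\sigma)\vee0}\vee\mathcal F^C_t$. Define the path functional
$$\Psi(X)=\exp\Big(\int\varphi\,dX_\alpha-\tfrac12\|\varphi\|^2+\int g\,dX_\beta-\tfrac12\|g\|^2\Big).$$

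Suppose for the moment that $X$ has no drift. On $s\in[-\sigma,T]$, use the filtration $\mathcal F^\alpha_{s\vee0}\vee\mathcal F^C_{(s+\sigma)\wedge T}$. In it, $X_\alpha(s\vee0)$ and $X_\beta((s+\sigma)\wedge T)$, less their initial values, are orthogonal continuous martingales. Both $\varphi_s$ and $g_{s+\sigma}$ are predictable. Hence $\Psi$ is a stochastic exponential with bounded integrands and has mean one.

In general, let $\lambda^m$ equal $\lambda$ until its accumulated energy reaches $m$, and zero afterwards. Put $X^m=X(0)+\int\lambda^m dt+W$. By Girsanov's theorem,
$$\mathbb E\Big\{\Psi(X^m)\exp\Big(-\int\lambda^m dW-\tfrac12\|\lambda^m\|^2\Big)\Big\}=1.$$
Almost surely $X^m=X$ for large $m$. Fatou's lemma gives
$$\mathbb E\Big\{\Psi(X)\exp\Big(-\int\lambda\,dW-\tfrac12\|\lambda\|^2\Big)\Big\}\le1. \tag{6}$$

Take $g=0$ in (6). Jensen's inequality yields
$$\mathbb E\int\varphi\,dX_\alpha\le\tfrac12\mathbb E\|\varphi\|^2+\tfrac12\mathbb E\|\lambda\|^2 .$$
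Rescaling $\varphi$ shows that the left side is a linear functional of norm at most $(\mathbb E\|\lambda\|^2)^{1/2}$. By Riesz's theorem it equals $\mathbb E\langle\varphi,u\rangle$ for a predictable $u$ with $\mathbb E\|u\|^2\le\mathbb E\|\lambda\|^2$. So $B$ is a continuous $\mathcal H$-martingale. Its quadratic variation is $s$, and Lévy's theorem shows that it is a Brownian motion.

Now let simple processes converge to $u$ and to the given $g$. Use $dX_\alpha=u\,dt+dB$ and $dX_\beta=\boldsymbol\mu\,dt+dM$ in (6). Fatou's lemma gives
$$\mathbb E\exp(D/2+\Xi)\le1,\qquad \Xi=\int u\,dB+\int g\,dM-\int\lambda\,dW.$$
By independence, this also holds with the sums over $N$ paths.

Since $\mathbb E\Xi=0$, Jensen's inequality gives $\mathbb ED\le0$. Since $x_+\le e^x$, we have $\mathbb ED_+\le2+2\mathbb E|\Xi|$. The Itô isometry, applied to each of the three integrals, completes the proof. ∎

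### A.2 Proof of Thm. 2.3

Take $N=1$, $\sigma=T$ and $g=\mu$ in Lem. 2.2. Under $\mathbb H_0$ it gives
$$\mathbb E\|u\|^2+\mathbb E\|\mu\|^2\le eT .$$

Let $I$ precede $I'$. The increment $\Delta_{I'}M$ is orthogonal to $\Delta_IX_\alpha$. The increment $\Delta_IB$ is orthogonal to $\int_{I'}\mu$, which is $\mathcal H_0$-measurable. Therefore
$$\mathbb E(\Delta_IX_\alpha\,\Delta_{I'}X_\beta)=\mathbb E\Big(\Delta_IX_\alpha\int_{I'}\mu\Big)=\mathbb E\Big(\int_Iu\int_{I'}\mu\Big).$$
So (2) holds with $K(t,s)=\mathbb E(\mu_tu_s)$. This kernel is an average of rank-one operators, and $\|K\|_1\le\mathbb E(\|\mu\|\|u\|)\le eT/2$.

For the converse, take a singular value decomposition $K(t,s)=\sum_ks_k\chi_k(t)\phi_k(s)$. Let $X_\beta(0)$ be uniform on $[0,1]$, and let $U_1,U_2,\dots$ be independent standard normal variables that are functions of it. Put
$$\lambda_\alpha=\sum_k\sqrt{s_k}\,U_k\phi_k,\qquad\lambda_\beta=\sum_k\sqrt{s_k}\,U_k\chi_k,$$
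and give the other coordinates no drift. Then $\lambda_\beta$ is $\mathcal F_0^C$-measurable, (2) holds, and $eT=2\|K\|_1$. ∎

### A.3 Two auxiliary lemmas

A *causal step operator* of mesh $h$ is an operator $A$ on $L^2[0,T]$ with the following properties:

- its operator norm is at most one;
- its kernel takes a constant value $A_{ki}$ on $I_k\times I_i$, with $A_{ki}=0$ for $i\ge k$;
- each $A_{ki}$ is $\mathcal F^\alpha_{(i-1)h}$-measurable.

We write $A\dot X$ for the step process equal to $\sum_iA_{ki}\Delta_iX$ on $I_k$. Then $\|A\dot X_\alpha\|^2\le V$, where
$$V:=h^{-1}\sum_{\rm paths}\sum_i(\Delta_iX_\alpha)^2,\qquad\mathbb EV\le2\mathcal T/h+2e\mathcal T. \tag{7}$$

**Lemma A.1.** *Under $\mathbb H_0$, inequality (4) holds for the maximum of $\mathcal T^{-1}|\int A\dot X_\alpha\,dX_\beta|$ over any $p$ causal step operators of mesh $h$.*

*Proof.* Use Lem. 2.2 with $\sigma=T$ and $g=\mu$. We have
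$$\int A\dot X_\alpha\,dX_\beta=\int A\dot X_\alpha\,dM+\int A^*\mu\,dB+\langle\mu,Au\rangle. \tag{8}$$
For every $A$, the last term is at most $\|\mu\|\|u\|\le(\|\lambda\|^2+D)/2$ in absolute value. Also $\mathbb ED_+/2\le1+3\sqrt{e\mathcal T}$.

The first term is the terminal value of a continuous $\mathcal G$-martingale with bracket at most $V$. The second is the terminal value of a continuous $\mathcal H$-martingale with bracket at most $\|\mu\|^2$.

Suppose $p$ continuous martingales, started at zero, have terminal values $Z_i$ and brackets at most $V'$. For $x>0$ we have $\mathbb E\exp(\pm xZ_i-x^2V'/2)\le1$. Jensen's inequality gives
$$x\,\mathbb E\max_i|Z_i|\le\log2p+x^2\,\mathbb EV'/2 .$$
Optimizing in $x$ yields $\mathbb E\max_i|Z_i|\le(2\,\mathbb EV'\log2p)^{1/2}$. Apply this to both families, using (7) and $\mathbb E\|\mu\|^2\le e\mathcal T$. Adding the three bounds gives (4). ∎

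**Lemma A.2.** *Suppose a system is a measurable function of $(X(0),U,W)$. Assume that $(X(0),U)$ is independent of $W$ and that $X_\beta(0)$ has no atoms. Draw a table of $m$ independent copies of $(X(0),U)$. For each table, consider the system started from a uniformly chosen row.*

*For almost every table, $U$ is then a function of $X_\beta(0)$. The law of $N$ paths, averaged over tables, is within total variation distance $N^2/m$ of the original law.*

*Proof.* The values of $X_\beta(0)$ in the table are almost surely distinct, so they identify the row. The $N$ paths choose distinct rows with probability at least $1-N^2/m$. Given any such choice, averaging over the table makes them independent copies of the original system. ∎

### A.4 Proof of Thm. 2.5

For a centred Gaussian process $X'$, we call the covariance operator of $\varphi\mapsto\int\varphi\,dX'$ its *increment covariance*.

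The Hilbert–Schmidt Volterra operator $\Phi$ is quasinilpotent, so $I-\Phi$ is invertible. Solving (3) gives
$$X=X(0)+\int\tilde b\,dt+X^0,\qquad \tilde b=(I-\Phi)^{-1}b .$$
Here $X^0$ is centred Gaussian, independent of $X(0)$, with increment covariance $\Sigma=\{(I-\Phi)^*(I-\Phi)\}^{-1}$.

**(i)** Let $K$ be a trace-class extension of $\Phi_{\beta\alpha}$, and put $K'=K-(\Phi^*\Phi)_{\beta\alpha}$. Define
$$Q=\Phi^*\Phi+\begin{pmatrix}|K'|&K'^*\\K'&|K'^*|\end{pmatrix},$$
where the block matrix acts on the coordinates $(\alpha,\beta)$. The block matrix is positive semidefinite, by the singular value decomposition of $K'$. So $Q$ is trace class, $Q\succeq\Phi^*\Phi$, and $Q_{\beta\alpha}=K$.

Set $\Phi'(t,s)=\Phi(t,s)-Q(t,s)\mathbf 1\{s<t\}$. Then $\Phi'_{\beta\alpha}=0$ and $\Phi'+\Phi'^*=\Phi+\Phi^*-Q$. It follows that
$$(I-\Phi')^*(I-\Phi')-(I-\Phi)^*(I-\Phi)=(Q-\Phi^*\Phi)+\Phi'^*\Phi' .$$
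The right side is positive semidefinite and trace class. Hence so is $\Sigma-\Sigma'$, where $\Sigma'=\{(I-\Phi')^*(I-\Phi')\}^{-1}$.

Let $U$ be $\tilde b$ plus an independent centred Gaussian element of $L^2$ with covariance $\Sigma-\Sigma'$. Let $X'$ be an independent solution of (3) with kernel $\Phi'$, zero offset and zero initial value. Then $X(0)+\int U\,dt+X'$ has the same law as $X$, and it has a finite mean energy rate $e'$. Since $\Phi'_{\beta\alpha}=0$, the drift of its $\beta$-coordinate is a function of $U$ and the past of its $C$-coordinates.

Apply Lem. A.2 to this system. Almost every table gives a system satisfying $\mathbb H_0$. By the law of large numbers, its mean energy rate converges to $e'$ as $m\to\infty$. Put $\Lambda=e'+1$. A test of level $\eta$ on $\mathcal N(\Lambda)$ then has power at most $\eta+o(1)+N^2/m$ against $X$. Let $m\to\infty$.

**(ii)** Products of Hilbert–Schmidt operators are trace class, so $\Sigma-I-\Phi-\Phi^*$ is trace class. The kernel of $\Phi^*$ vanishes on $\{s<t\}$. Thus the cross-moments in (2) are given by a kernel $K_0$ that equals $\Phi_{\beta\alpha}$ plus a trace-class kernel.

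Consider the pairing $\iint AK_0$ over deterministic causal step operators of meshes $T2^{-i}$. Suppose it were bounded. By the Hahn–Banach theorem it would extend to a bounded functional on the compact operators, which is represented by a trace-class kernel. That kernel would agree with $K_0$ on $\{s<t\}$, and the link would be removable.

So there is such an $A$ with $T^{-1}\iint AK_0>x:=(\Lambda/2+1)/\eta$. Reject when $\mathcal T^{-1}\int A\dot X_\alpha\,dX_\beta>x$. By Lem. A.1 and Markov's inequality, this test has level $\eta$ on $\mathcal N(\Lambda)$ for all large $N$. For smaller $N$, never reject. The power tends to one by the law of large numbers. ∎

## B Proof of Section 3

### B.1 Proof of Thm. 3.1

The function $\pi\sum_ja_j\sin jx$ is a Fejér mean of the series $\sum_j j^{-1}\sin jx$. This series equals $(\pi-x)/2$ on $(0,2\pi)$, so the mean is bounded by $\pi/2$. Hence the map
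$$(x_k)\mapsto\Big(\sum_ja_j(x_{k-2j}-x_{k+2j})\Big)$$
has a Fourier multiplier of modulus at most one. This is a form of Hilbert's inequality.

Shifting, restricting the range of $k$, and multiplying by the weights do not increase the norm. Since $\ell\ge2J$, all increments in $G_k$ precede $I_{k+\ell}$. The weight is known before the first of them. Therefore
$$\mathcal T\hat\gamma(\ell,w)=\int A\dot X_\alpha\,dX_\beta$$
for a causal step operator $A$, and Lem. A.1 applies. ∎

### B.2 Proof of Thm. 3.3

Below, $C$ denotes constants that depend only on $L$. The condition on $r$ implies $\ell\ge2J$. Let $A$ be as in B.1, and apply Lem. 2.2 with $\sigma=\tau+4r$. Then
$$\mathcal T\hat\gamma(\ell,w)=\int A\dot X_\alpha\,dM+\langle\boldsymbol\mu,Au\rangle+\langle\boldsymbol\mu,A\dot B\rangle. \tag{9}$$
By (7), the first term has mean absolute value at most $C(\mathcal T/h)^{1/2}$.

For $t\in I_{k+\ell}$ with $k\ge5J$, write $s=t-\tau$. Then
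$$(k-2)h<s\le kh,\qquad 0\le(k-5J)h\le s-4r. \tag{10}$$
For $v\le 4r$ we have $Y_s-Y_{s-v}=B_s-B_{s-v}+\int_{s-v}^s(u+\psi)$. The Cauchy–Schwarz inequality gives
$$\mathbb E\int\Big(\int_{s-v}^s|u+\psi|\Big)^2ds\le C\mathcal Tv^2,\qquad\mathbb E\int(Y_s-Y_{s-v})^2ds\le C\mathcal Tv. \tag{11}$$

**The second term.** Let $\boldsymbol\mu'_t=\boldsymbol\mu_t\mathbf 1\{t\ge\sigma\}$ and $g_t=f(Y_{t-\sigma},\zeta_t)\mathbf 1\{t\ge\sigma\}$. Since $4r\le1/L$, the process $g$ is adapted as Lem. 2.2 requires. By (11), $\mathbb E\|\boldsymbol\mu'-g\|^2\le C\mathcal Tr$.

By (10), $Au$ vanishes before time $\sigma$. Also $\|\boldsymbol\mu\|^2-\|\boldsymbol\mu-g\|^2=\|\boldsymbol\mu'\|^2-\|\boldsymbol\mu'-g\|^2$. Therefore
$$|\langle\boldsymbol\mu,Au\rangle|\le\tfrac12\big(\|\boldsymbol\mu'\|^2+\|u\|^2\big)=\tfrac12\big(\|\lambda\|^2+D+\|\boldsymbol\mu'-g\|^2\big).$$
The expected excess over $\|\lambda\|^2/2$ is at most $C(\mathcal T^{1/2}+\mathcal Tr)$.

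**The third term.** Split the indices $j<J$ into groups $2^i\le j<2^{i+1}$. There are at most $\log_22J$ groups. Fix one of them. Let $\bar a\le1$ be the sum of its coefficients $a_j$, and let $v=2^{i+2}h\le4r$.

For $t\in I_{k+\ell}$, let $w_t$ be the weight in $G_k$, and put
$$R_t=h^{-1}\sum_{j\text{ in the group}}a_j(\Delta_{k-2j}B-\Delta_{k+2j}B).$$
The group contributes $\int w_tf(Y_s,\zeta_t)R_t\,dt$ to (9).

By (10), the intervals $I_{k-2j}$ lie in $[s-v,s]$ and the intervals $I_{k+2j}$ lie in $[s,s+v]$. So the Gaussian pair $(R_t,B_s-B_{s-v})$ is independent of $\mathcal H_{s-v}$, and
$$\mathbb ER_t^2\le C/v,\qquad\mathbb E\{R_t(B_s-B_{s-v})\}=\bar a .$$
On the other hand, $w_t$, $\zeta_t$ and $Y_{s-v}$ are $\mathcal H_{s-v}$-measurable. This follows from (10) and the choice of $\sigma$.

Write $f_t=f(Y_{s-v},\zeta_t)$ and $f'_t=f'(Y_{s-v},\zeta_t)$. Taylor's formula gives
$$f(Y_s,\zeta_t)=f_t+f'_t\,(B_s-B_{s-v})+\rho_t,\qquad|\rho_t|\le L\int_{s-v}^s|u+\psi|+\frac L2(B_s-B_{s-v})^2 .$$
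The integrand of the group is therefore $w_t\rho_tR_t+\xi_t+\bar a\,w_tf'_t$, where
$$\xi_t=w_t\big[f_tR_t+f'_t\{(B_s-B_{s-v})R_t-\bar a\}\big].$$
We treat the three parts in turn.

1. By (11) and the Cauchy–Schwarz inequality, $\mathbb E\int|\rho_tR_t|\,dt\le C\mathcal Tv^{1/2}$.

2. The variable $\xi_t$ is $\mathcal H_{s+v}$-measurable and has conditional mean zero given $\mathcal H_{s-v}$. So $\xi_t$ and $\xi_{t'}$ are uncorrelated when $|t-t'|\ge2v$, and also when they belong to different paths. Moreover $\mathbb E\xi_t^2\le C(1+\mathbb Ef_t^2/v)$, and $\mathbb E\int f_t^2dt\le C\mathcal T$ by (11). Hence
$$\mathbb E\Big(\int\xi_t\,dt\Big)^2\le4v\,\mathbb E\int\xi_t^2\,dt\le C\mathcal T .$$

3. In $\int w_tf'_t\,dt$, replace $f'_t$ by $f'(Y_s,\zeta_t)$ and $w_t$ by $w\{X_\alpha(s)\}$. By (11) and its analogue for $X_\alpha$, the mean absolute error is at most $C\mathcal Tr^{1/2}$. The part of $[\tau,T]$ omitted from the integral has length at most $6r$ per path. Since $T\ge1/L$, including it costs at most $C\mathcal Tr$. The result is $\mathcal T\Gamma_w$.

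The numbers $\bar a$ add up to $c_J$. Summing over the groups gives
$$\mathbb E\big|\langle\boldsymbol\mu,A\dot B\rangle-c_J\mathcal T\Gamma_w\big|\le C(\mathcal Tr^{1/2}+\mathcal T^{1/2})\log2J .$$
Insert the bounds for the three terms into (9) and divide by $\mathcal T$. ∎

## C Proof of Section 4

### C.1 Proof of Thm. 4.1 and Thm. 4.3(i)

The choice of $h$ and (5) give
$$\log J\sim\log(1/h)\sim\log n,\qquad r^{1/2}\log J\to0,\qquad \mathcal Th\ge(\log\mathcal T)^2,$$
and eventually $p\le\mathcal T^3$. So the right sides in Thms. 3.1 and 3.3 tend to zero.

Under the null hypothesis, $\hat S\le\mathcal E/2+o_P(1)$. Under a delayed link,
$$\hat S\ge(1+o(1))\,\frac{\log n}{\pi}\,|\Gamma_w|-\frac{\mathcal E}2-o_P(1).$$
Thm. 4.1 follows because $\mathcal E=O_P(1)$.

For admissible sequences, $\mathcal E\le\Lambda+o_P(1)$. Under the conditions of Thm. 4.3(i), the two bounds become $\hat S\le\Lambda/2+o_P(1)$ and $\hat S\ge\Lambda/2+\varepsilon\Lambda-o_P(1)$. The threshold lies strictly between them. ∎

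### C.2 Proof of Prop. 4.2

Now $A$ is deterministic, and the denominator of $Z$ is $\|A\dot X_\alpha\|$. The sum $\sum_ja_j^2$ is bounded away from $0$ and $\infty$, so
$$v_N:=\mathbb E\|A\dot W_\alpha\|^2\asymp N/h\asymp N^2 .$$
The Gaussian quadratic form $\|A\dot W_\alpha\|^2$ has eigenvalues at most one, so its variance is at most $2v_N$. Also $\|A\lambda_\alpha\|=O_P(\sqrt N)$. Thus $\|A\dot X_\alpha\|^2/v_N\to1$ in probability.

Under $\mathbb H_0$ we use (8). By the central limit theorem for continuous martingales, the first term divided by $\sqrt{v_N}$ is asymptotically standard normal. The second term is $O_P(\sqrt N)$. The third is at most $\|A^*\mu\|\|u\|$ in absolute value. By dominated convergence it is $o_P(N)$, provided $A^*\to0$ strongly.

If $g$ is supported in $[0,\tau]$, then $A^*g=0$. If $g$ is Lipschitz with compact support in $(\tau,T)$, then eventually
$$|A^*g|\le\operatorname{Lip}(g)\sum_j4jh\,a_j=O(r).$$
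These functions span a dense subspace and the operators $A^*$ are contractions. So $A^*\to0$ strongly.

Under the alternative, $\Gamma_1\to\mathbb E\Gamma_1\ne0$, and Thm. 3.3 gives $\hat\gamma=c_J\Gamma_1+O_P(1)$. Hence $|Z|\to\infty$ in probability. ∎

### C.3 Proof of Thm. 4.3(ii)

Constants may depend on $\tau$ and $\Lambda$. Put $T'=T-\tau$ and $\theta=(1-\varepsilon)\gamma^*T/T'$. Then $\theta\to0$, and we may assume $\theta\le\frac12$.

**Step 1: the link.** For $\varphi\in L^2[0,T]$, let $y$ solve $y'+y=\varphi$ with $y(0)=0$. Define
$$(\mathsf V\varphi)(t)=y(t-\tau)\mathbf 1\{t\ge\tau\}.$$
On $[0,T']$ we have $\|\varphi\|^2=\|y'\|^2+\|y\|^2+y(T')^2$. So the maps $\varphi\mapsto y$ and $\varphi\mapsto y'$ are contractions. The integration operator on $[0,T']$ has singular values $T'/\{\pi(k-\frac12)\}$. The singular values of $\mathsf V$ therefore satisfy
$$s_k\le\min\Big\{1,\frac{T'}{\pi(k-1/2)}\Big\}.$$
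With $k_0=\lceil nT'\rceil$, this gives
$$\sum_{k\le k_0}s_k\le\frac{T'}\pi\log n+O(T),\qquad\sum_ks_k^2=O(T),\qquad\sum_{k>k_0}s_k^2\le\frac Tn,\qquad s_{k_0+1}\le\frac1n. \tag{12}$$

**Step 2: a Gaussian family.** Let $Q$ be a covariance operator of finite rank on $L^2[0,T]^2$. Let $U=(U_\alpha,U_\beta)$ be centred Gaussian with covariance $Q$. Let $X_\beta(0)$ be uniform on $[0,1]$, with $U$, $X_\beta(0)$ and $W$ independent. All other coordinates start at zero. Define the system $P(\theta,Q)$ by
$$\lambda_\alpha=U_\alpha,\qquad\lambda_\beta(t)=U_\beta(t)+\theta Y_{t-\tau}\mathbf 1\{t\ge\tau\},\qquad dY=dX_\alpha-Y\,dt,\quad Y_0=0,$$
with no drift in the other coordinates. Its gain is $\theta T'/T=(1-\varepsilon)\gamma^*$. The increment covariance of $(X_\alpha,X_\beta)$ is
$$\mathsf R(I+Q)\mathsf R^*,\qquad\mathsf R=\begin{pmatrix}I&0\\\theta\mathsf V&I\end{pmatrix}.$$

Each pair of singular vectors of $\mathsf V$ spans a plane in $L^2[0,T]^2$. On the $k$th plane, $\mathsf R=\begin{pmatrix}1&0\\t_k&1\end{pmatrix}$ with $t_k=\theta s_k$. On the orthogonal complement of these planes, $\mathsf R$ is the identity.

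Put $q_k=t_k/2+t_k^2$, so that $q_k\le t_k$. Define $Q_1$ and $Q_0$ by the following blocks for $k\le k_0$, and by zero elsewhere:
$$Q_1:\ \begin{pmatrix}q_k&-t_k/2\\-t_k/2&q_k\end{pmatrix},\qquad Q_0:\ \begin{pmatrix}q_k&t_k/2+t_kq_k\\t_k/2+t_kq_k&q_k+t_k^2q_k\end{pmatrix}.$$
Both are positive semidefinite, because $t_k/2+t_kq_k\le q_k$. Multiplying out gives
$$\mathsf R(I+Q_1)\mathsf R^*=I+Q_0+\mathsf D .$$
Here $\mathsf D$ has blocks $\begin{pmatrix}0&t_k\\t_k&t_k^2\end{pmatrix}$ for $k>k_0$ and is zero elsewhere. Its operator norm is at most $2\theta/n$. By (12), for $Q=Q_0$ and $Q=Q_1$,
$$\operatorname{tr}Q\le(1-\varepsilon)\Lambda T+O(\theta T),\qquad\|Q\|_{\rm op}=O(\theta). \tag{13}$$

**Step 3: the data cannot separate the two systems.** First suppose $n=\mathcal T$. The laws $P(\theta,Q_1)$ and $P(0,Q_0)$ differ only in the blocks $k>k_0$. Block $k$ contributes $t_k^2/2$ to the Kullback–Leibler divergence. By (12), the divergence for $N$ complete paths is at most $N\theta^2T/(2n)=\theta^2/2$, which tends to zero.

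Now suppose $n=1/\delta$. Let $\Pi$ be the orthogonal projection onto pairs of step functions on the complete sampling intervals. Its rank is at most $2Tn$. Replace $Q_1$ and $Q_0$ by
$$Q_1'=Q_1+\frac{8\theta}n\Pi,\qquad Q_0'=\Pi Q_0\Pi+\Pi\mathsf D\Pi+\frac{8\theta}n(\Pi\mathsf R\Pi)(\Pi\mathsf R\Pi)^* .$$
Since $\|\mathsf R-I\|_{\rm op}\le\frac12$, the last term dominates $(2\theta/n)\Pi$. Hence $Q_0'\succeq0$. Both new operators satisfy (13). By construction,
$$\Pi\,\mathsf R(I+Q_1')\mathsf R^*\,\Pi=\Pi(I+Q_0')\Pi .$$
So the sampled paths have exactly the same law under $P(\theta,Q_1')$ and $P(0,Q_0')$.

**Step 4: the energy.** Consider any of these systems. By (13), $\|U\|^2/\mathcal T$ has mean at most $(1-\varepsilon)\Lambda+o(1)$. Its variance is $2N\operatorname{tr}(Q^2)/\mathcal T^2$, which tends to zero. Also
$$\mathbb E\|Y\|^2\le\mathcal T+2\,\mathbb E\|\lambda_\alpha\|^2, \tag{14}$$
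so $\theta^2\,\mathbb E\|Y\|^2/\mathcal T\to0$. It follows that $\mathbb E(\mathcal E-\Lambda)_+\to0$.

**Step 5: hiding the confounder.** Apply Lem. A.2 to both systems, with $m\ge nN^2$. For almost every table, $U$ is $\mathcal F_0^C$-measurable. The tables for $\theta=0$ therefore satisfy $\mathbb H_0$. The other tables have
$$\boldsymbol\mu_t=\theta Y_{t-\tau}+\zeta_t\quad(t\ge\tau),\qquad\zeta_t=U_\beta(t),\qquad\psi=-Y.$$

After averaging over tables, the conditional mean of $\mathcal E$ given the chosen rows is bounded. Repeated rows have probability at most $1/n$. So by Step 4, the average over tables of $\mathbb E(\mathcal E-\Lambda)_+$ tends to zero. By Markov's inequality, we can discard a set of tables of probability $o(1)$ so that this quantity tends to zero uniformly over the rest.

Any sequence of remaining tables is admissible. By (14) and $L\ge2\Lambda+2$, the remaining tables with $\theta>0$ eventually satisfy Def. 3.2, with $\Gamma_1=(1-\varepsilon)\gamma^*$.

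By Step 3, Pinsker's inequality and Lem. A.2, the two mixtures of the laws of the sampled data have total variation distance $o(1)$. For any test, the two error probabilities averaged over the remaining tables thus sum to at least $1-o(1)$. Choosing in each mixture a table whose error is at least the average gives the required sequences. ∎
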